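# A smoothness threshold for the storage capacity of fully connected two-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How smooth must an activation function be for the storage capacity per weight of a two-layer network to stay bounded as its width grows? Replica calculations predict that one square-integrable derivative suffices. We prove that for fully connected networks the dividing line lies instead among infinitely differentiable functions. We consider Gaussian inputs, random labels, unit-norm hidden weights without biases, and a fixed positive margin, measured in units of the standard deviation of the output. The input dimension tends to infinity before the width, and the activation $g$ is any almost everywhere continuous function of polynomial growth. Let $\|g^{(m)}\|$ be the Gaussian $L^2$ norm of its $m$th derivative. If $g$ is continuous and $\log\|g^{(m)}\|\le Cm^2/\log^6m$, the capacity is bounded uniformly in the width, whatever the readout weights. If $m^{-2}\log\|g^{(m)}\|$ is unbounded above, the capacity diverges, even with readout weights of equal magnitude. The critical growth of the derivatives is thus $\exp(m^2)$, up to a polylogarithmic factor in the exponent.

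---

The storage capacity of a neural network is the number of randomly labeled patterns it can classify per adjustable weight [1]. For a network with one hidden layer, a basic question is whether this number stays bounded as the layer is widened. Zavatone-Veth and Pehlevan [2], building on [3,4], proposed that the smoothness of the activation function decides the answer. Their replica calculation for treelike networks, whose hidden units see disjoint inputs, gives a bounded capacity whenever the activation has one square-integrable derivative. They left the fully connected case open.

For that case, replica calculations predict a divergence for sign activations [5], and Nishiyama and Ohzeki [6] predict a finite limit under the same one-derivative condition. The closest rigorous results we know of do not separate degrees of smoothness. They give constructions storing a constant number of patterns per weight [7–9], and upper bounds that depend on the margin relative to the size of the readout weights [10,11].

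In this Letter, we locate the smoothness threshold for fully connected networks on Gaussian inputs, at positive margin and up to a logarithmic window. No finite number of derivatives keeps the capacity bounded, and analyticity is more than is needed. What matters is how the norm of the $m$th derivative compares with $\exp(m^2)$. The proofs do not use replicas and are given in full in the appendices.

*The fully connected committee machine*—The network has $N$ inputs and $K$ hidden units. Its output is the sign of

$$s(x)=\sum_{j=1}^K v_j\,g(w_j\cdot x)-\vartheta. \tag{1}$$

The hidden weights $w_j$ are unit vectors in $\mathbb R^N$. The readout weights $v_j$ and the threshold $\vartheta$ are real. All of them may depend on the data. Throughout, $g$ is a Borel function that is continuous almost everywhere and satisfies $|g(h)|\le C(1+|h|)^d$ for some $C$ and $d$.

*Pattern storage*—The data are $P=\lfloor\alpha NK\rfloor$ independent inputs $x^\mu\sim\mathcal N(0,I_N)$ with independent uniform labels $y^\mu=\pm1$. As in [2], we let $N\to\infty$ at fixed $K$ and $\alpha$, and then let $K$ grow. A network *stores pattern $\mu$ at margin $\kappa$* if

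$$\operatorname{var}_x s(x)\le1\qquad\text{and}\qquad y^\mu s(x^\mu)\ge\kappa, \tag{2}$$

where the variance is over a fresh input. In a treelike network, fixing this variance is equivalent to fixing the norm of the readout weights. In a fully connected network, hidden units can nearly cancel, so (2) permits arbitrarily large readout weights.

*Derivatives of the activation function*—Expand $g=\sum_kg_k\mathrm{He}_k$ in orthonormal Hermite polynomials. Two hidden units with overlap $q$ have covariance $\tilde q(q)=\sum_{k\ge1}g_k^2q^k$, the effective order parameter of [2]. Its derivatives at $q=1$ are the squared Gaussian norms of the weak derivatives of $g$,

$$\|g^{(m)}\|^2=\sum_k(k)_m\,g_k^2\in[0,\infty], \tag{3}$$

where $(k)_m=k(k-1)\cdots(k-m+1)$. The criterion of [2] involves only $m=1$.

A heuristic explains why every $m$ matters once inputs are shared. A block of $O(m)$ nearly parallel units can form an $m$th finite difference of $g$. Its typical Hermite degree is roughly $D=\|g^{(m+1)}\|^2/\|g^{(m)}\|^2$. The one-step replica-symmetry-breaking bound of [2] suggests that a feature of degree $D$ stores about $N\log D$ patterns. The yield per weight is then $(\log D)/m$, which stays bounded when $\|g^{(m)}\|$ grows no faster than $\exp(Cm^2)$.

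*Storage capacity*—Our main result confirms this scale.

**Theorem 1.** *Consider the model (1), (2).*

*(a) Suppose that $g$ is continuous and $\log\|g^{(m)}\|\le Cm^2/\log^6m$ for all large $m$. There is a constant $C_g$ with the following property. For every $K\ge1$, $\kappa>0$ and*

$$\alpha>C_g\log(2+1/\kappa),$$

*with probability tending to one as $N\to\infty$, no network stores more than three quarters of the patterns at margin $\kappa$.*

*(b) Suppose that $\limsup_m m^{-2}\log\|g^{(m)}\|=\infty$, which includes the case that some norm in (3) is infinite. For every $\kappa,\alpha>0$ there is a $K_0$ such that, for each $K\ge K_0$, with probability tending to one some network stores all the patterns at margin $\kappa$. For even $K$, one can take $\vartheta=0$ and readout weights of equal magnitude, half of each sign.*

If $g$ extends holomorphically, with polynomial growth, to a strip around the real axis, Cauchy's estimate gives $\log\|g^{(m)}\|\le Cm\log m$. Part (a) therefore covers erf, tanh, the logistic function, softplus, GELU, Swish and Mish. It also covers non-analytic functions, such as the rectified linear unit (ReLU) convolved with the standard bump function.

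Part (b) covers sign, ReLU and its powers, and the exponential linear unit. Its solutions are also zero-margin solutions of the model of [6]. The finite infinite-width capacity predicted there for ReLU is therefore incorrect.

The transition occurs within the family of bounded, infinitely differentiable activations

$$g(h)=\sum_{j\ge1}e^{-j^p}\cos(2^jh),\qquad p>1.$$

The terms are nearly orthogonal, so $\log\|g^{(m)}\|$ has order $m^{p/(p-1)}$. The capacity is bounded for $p>2$ and diverges for $p<2$.

Part (b) is proved in Appendix E using finite-difference blocks. Part (a) must control every other way in which $K$ units could cancel. It rests on the following deterministic inequality.

**Theorem 2.** *Let $g$ be as in Theorem 1(a). For any unit vectors $w_1,\dots,w_K\in\mathbb R^K$, there is a matrix $0\prec\Sigma\preceq I$ with $\log\det\Sigma^{-1}\le CK$ such that every $F(z)=\sum_jv_jg(w_j\cdot z)-\vartheta$ satisfies*

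$$\mathbb E\sup_{|u|\le\delta}\big|F(z+\Sigma^{1/2}u)-F(z)\big|^2\le C\delta^2\operatorname{var}F,\qquad 0<\delta\le1. \tag{4}$$

*Here $z\sim\mathcal N(0,I_K)$, and $C$ depends only on $g$.*

A network may thus be very sensitive in a few directions, but the precision it needs averages to a bounded number of bits per direction. To prove this, we suppress $O(K/t)$ directions so that a derivative of $F$ of order $t\log t$ splits into clusters of at most $2t$ units (Appendix B). Cancellation within such a cluster is limited, and the resulting bounds can be summed over $t$ (Appendices A and C). An information bound then gives Theorem 1(a) (Appendix D).

*Discussion*—Smoothness does govern the capacity of wide fully connected networks, as [2] suggests, but through the whole sequence of derivative norms. The solutions responsible for the divergence consist of small groups of almost parallel hidden units. An ansatz that treats all pairs of hidden units alike cannot describe them.

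We have not settled the window between $m^2/\log^6m$ and $m^2$, which contains the case $p=2$ above. Part (a) makes no claim at zero margin. Part (b) proves that solutions exist without giving an efficient algorithm. Hidden biases, non-Gaussian inputs and widths that grow with $N$ are also outside our results.

## Appendix A: Estimates on the activation function

In this appendix, we fix notation and derive two consequences of the hypothesis of Theorem 1(a). That hypothesis is assumed through Appendix D, and constants $C$ there depend at most on $g$.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the $L^2$ norm in a standard Gaussian variable. For $0\preceq\Gamma\preceq I$, let $\nabla_\Gamma=\Gamma^{1/2}\nabla$. Increasing $\Gamma$ in any factor of a mixed derivative increases its pointwise norm.

For smooth tensor-valued $H$,

$$\|\nabla_\Gamma^iH\|\le(2D)^i\|H\|+D^{i-r}\|\nabla_\Gamma^rH\|,\qquad 0\le i\le r\le D^2. \tag{A1}$$

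To see this, write $z=z'+\Gamma^{1/2}x$ with $x$ standard Gaussian and independent of $z'$, and expand in Hermite polynomials of $x$. In $\|\nabla^i_\Gamma H\|^2$, degree $k$ receives weight $(k)_i$. This is at most $(2D)^{2i}$ if $k\le D^2+r$, and at most $D^{2(i-r)}(k)_r$ otherwise.

We also use the inequalities of Markov and Nikolskii. A polynomial $p$ of degree at most $n$ on an interval of length $\ell$ satisfies

$$\sup|p'|\le\frac{2n^2}{\ell}\sup|p|,\qquad \sup|p|^2\le\frac{(n+1)^2}{\ell}\int p^2 .$$

Put $\lambda(m)=m^2/\log^6(m+21)$. This function is increasing, and $\lambda(am)\le a^2\lambda(m)$ for $a\ge1$. By hypothesis, $g$ is smooth and $\log\|g^{(m)}\|\le C\lambda(m)$ for $m\ge1$.

**Lemma 1.** *(i) For $i\ge1$, $|g^{(i)}(h)|\le\exp(C\lambda(i)+h^2/16)$.*

*(ii) If $g$ is not a polynomial, then for every $n\ge1$ there is a $k$ with $n<k\le e^{Cn}$ and $|g_k|\ge e^{-Cn^2}$.*

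*Proof.* (i) Let $j=16i+1$ and

$$A=1+\Big(\int_h^{h+1}|g^{(j)}|^2\Big)^{1/2}\le \exp\big(C\lambda(i)+(|h|+1)^2/4\big).$$

On $[h,h+\ell]$ with $\ell=A^{-1/(16i)}$, the Taylor polynomial of degree $j-1$ at $h$ differs from $g$ by at most $\ell^{j-1}A=1$. Applying Markov's inequality $i$ times gives

$$|g^{(i)}(h)|\le(2j^2)^iA^{1/16}\Big(1+\sup_{[h,h+1]}|g|\Big).$$

Polynomial growth of $g$ now gives (i).

(ii) We first show that $\sum_{k>n}g_k^2\ge e^{-Cn^2}$. Otherwise there is a sequence of polynomials $p$ of degree at most $n$, and numbers $L$, with $L/n\to\infty$ and $\|g-p\|\le e^{-L^2}$.

On $[-L,L]$, we then have $|g-p|\le1$ outside a set of length $e^{-L^2}$. The two polynomial inequalities give $|p'|\le L^C$ there. Hence $|p(h)|\le C(1+|h|)^d$ on all of $[-L,L]$.

The functions $p(L\sin(h/L))$ obey the same bound on $\mathbb R$, converge locally in $L^2$ to $g$, and have frequencies in $[-n/L,n/L]$. The Fourier transform of the tempered distribution $g$ is therefore supported at zero. So $g$ is a polynomial, a contradiction.

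Finally, $\sum_{k>k_1}g_k^2\le(k_1-n)^{-n}\|g^{(n)}\|^2$. For $k_1=e^{C'n}$ with $C'$ large, this is less than half the lower bound just proved. One of the coefficients with $n<k\le k_1$ is therefore as large as claimed. ∎

## Appendix B: Clusters of hidden units

In this appendix, we decompose an arbitrary set of hidden weights. All constants here are absolute.

Call $\Gamma\succeq0$ *$t$-spread* if $\sum_je_je_j^{\mathrm T}\preceq tI$, where $e_j=\Gamma^{1/2}w_j/|\Gamma^{1/2}w_j|$ and indices with $\Gamma w_j=0$ are omitted. This property depends only on the numbers $w_j^{\mathrm T}\Gamma w_l$. The next lemma is a variant of the radial isotropic position of Barthe and Forster [12].

**Lemma 2.** *For any $\Gamma_0\succeq0$ and $t\ge1$, there is a $t$-spread $\Gamma\preceq\Gamma_0$ with $\operatorname{rank}(\Gamma_0-\Gamma)\le K/t$.*

*Proof.* Replacing $w_j$ by $\Gamma_0^{1/2}w_j$ reduces the claim to $\Gamma_0=I$. For $\eta>0$, minimize

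$$\sum_j\log(w_j^{\mathrm T}\Gamma w_j+\eta)-t\log\det\Gamma$$

over $0\prec\Gamma\preceq I$. At a minimizer, set

$$S=\sum_j\frac{\Gamma^{1/2}w_jw_j^{\mathrm T}\Gamma^{1/2}}{w_j^{\mathrm T}\Gamma w_j+\eta}.$$

The derivative of the objective in the direction $\Gamma^{1/2}Y\Gamma^{1/2}$ is $\operatorname{tr}Y(S-tI)$. Every $Y\preceq0$ is feasible, so $S\preceq tI$. If $\Pi$ projects onto the range of $I-\Gamma$, both $Y=\pm\Pi$ are feasible. Thus $t\operatorname{rank}\Pi=\operatorname{tr}\Pi S\le K$.

Take a convergent subsequence of minimizers as $\eta\to0$. The rank bound persists, and each term of $S$ for which the limiting $\Gamma w_j$ is nonzero tends to $e_je_j^{\mathrm T}$. ∎

We next record a tensor form of Newton interpolation. For a scalar- or tensor-valued measure $\nu$ on points $p_1,\dots,p_n$ of norm at most $2$, define

$$M_i=\int p^{\otimes i}\,d\nu,\qquad \Delta_i=\int(p-p_1)\otimes\cdots\otimes(p-p_i)\,d\nu .$$

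Note that $\Delta_n=0$. Expand the slots of $p^{\otimes r}$ in turn as $p=p_a+(p-p_a)$, starting with $a=1$ and increasing $a$ whenever the second term is chosen. This gives:

> **(B1)** $M_r$ is a sum of at most $(r+1)^n$ tensors. Each has some $\Delta_i$ with $i<n$ in $i$ of its slots, and points $p_a$ in the other slots.

By (B1) and direct expansion of $\Delta_i$, the quantities $\max_{i<n}|M_i|$ and $\max_{i<n}|\Delta_i|$ agree within a factor $3^n$.

**Lemma 3.** *Let $t\ge2$ and $m\ge C_0t\log t$ be integers, where $C_0$ is a large constant. Let $e_j$ be unit vectors with $\sum_je_je_j^{\mathrm T}\preceq tI$. The indices can be partitioned into clusters $c$ of size at most $2t$ such that, for all scalar or tensor coefficients $b_j$, the tensors $X_c=\sum_{j\in c}b_j\otimes e_j^{\otimes m}$ satisfy*

$$m^{-Ct}\sum_c|X_c|^2\le\Big|\sum_cX_c\Big|^2\le m^{Ct}\sum_c|X_c|^2 .$$

*Proof.* Working coordinatewise, assume that the $b_j$ are scalars. Join two indices if the corresponding lines meet at an angle below $1/(2tm)$. The clusters are the connected components.

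A connected set of $2t+1$ indices would lie within angle $1/m$ of one member $j$, giving $\sum_l(e_j\cdot e_l)^2>t$. So each cluster has $n\le2t$ members, all within angle $1/m$ of a chosen member $e_c$.

Set $p_j=e_j/(e_c\cdot e_j)$, so that $|p_j|^m\le2$, and write $X_c=\int p^{\otimes m}d\nu_c$. Contracting $X_c$ with copies of $e_c$ gives every lower moment of $\nu_c$. Together with (B1), this shows that $|X_c|$ and $\max_i|\Delta_i|$ agree within a factor $m^{Ct}$.

*Upper bound.* Put $\rho_{cc'}=\max_{j\in c,\,l\in c'}|e_j\cdot e_l|$. Then $\sum_{c'}\rho_{cc'}^2\le2t^2$. Expanding both factors by (B1) gives

$$|\langle X_c,X_{c'}\rangle|\le m^{Ct}\rho_{cc'}^{\,m-4t}|X_c||X_{c'}|.$$

The upper bound follows by bounding the row sums of this symmetric matrix of coefficients.

*Lower bound.* Fix $c$, and call $c'\ne c$ *near* if $\rho_{cc'}>1/2$. Members $l$ of near clusters satisfy $|e_l\cdot e_c|\ge1/3$, so their number $q$ is at most $9t$.

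For each such $l$, choose a unit vector $u_l\perp e_l$ with $|u_l\cdot p_j|\ge m^{-C}$ for all $j\in c$. This is possible because the projections of the $p_j$ onto $e_l^\perp$ have length at least $\sin(1/(2tm))$. A random unit vector in their span, which has dimension at most $2t$, works with positive probability.

Multiplying $\nu_c$ by $u_l\cdot p$ acts on the sequence $(\Delta_i)_{i<n}$ by

$$\Delta_i\mapsto(u_l\cdot p_{i+1})\Delta_i+\Delta_{i+1}\cdot u_l,$$

where the last slot is contracted. In the maximum norm, this is a diagonal operator whose inverse has norm at most $m^C$, plus a strictly triangular operator of norm at most one.

Expand the inverse of the product of these $q$ operators in the triangular parts. Terms with $n$ or more triangular factors vanish. The inverse thus has norm at most $2^{q+n}m^{C(q+n)}\le m^{C't}$.

Consequently, some moment of $\prod_l(u_l\cdot p)\,\nu_c$, of order $i<n$, has norm at least $m^{-Ct}|X_c|$. Let $\Psi$ be a unit tensor parallel to that moment, and set

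$$\Phi_c=e_c^{\otimes(m-q-i)}\otimes\bigotimes_lu_l\otimes\Psi .$$

Then $\langle\Phi_c,X_c\rangle\ge m^{-Ct}|X_c|$, and $\langle\Phi_c,X_{c'}\rangle=0$ for near $c'$. For the remaining $c'\neq c$, (B1) gives

$$|\langle\Phi_c,X_{c'}\rangle|\le m^{Ct}\rho_{cc'}^{\,m-13t}|X_{c'}|\le m^{C't}2^{-m}\rho_{cc'}^2|X_{c'}|.$$

Let $X=\sum_cX_c$ and $Y^2=\sum_c|X_c|^2$. The first slot of the unit tensor $\Phi_c$ is $e_c$, so $\sum_c\langle\Phi_c,X\rangle^2\le t|X|^2$. Combining these estimates,

$$m^{-Ct}Y\le\sqrt t\,|X|+m^{Ct}2^{-m}Y.$$

For large $C_0$, the last term is at most half the left side. ∎

## Appendix C: Stability of the network output

In this appendix, we prove Theorem 2. Scales $t$ range over $2,4,8,\dots$. Set

$$m_t=\lceil C_0t\log t\rceil,\qquad r_t=\lceil2m_t\log^3m_t\rceil,\qquad R_t=\sum_{t'\le t}r_{t'}\le Cr_t .$$

Then $\lambda(R_t+4t)\le Cm_t^2$. If the even or odd part of $g$ is a polynomial, take $C_0$ so large that every $m_t$ exceeds its degree. By shifting and scaling $F$, we may assume $\|F\|\le1$ and prove (4) with right side $C\delta^2$.

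### 1. A single scale

**Lemma 4.** *If $\Gamma\preceq I$ is $t$-spread and $r_t\le r\le R_t$, then*

$$\Big\|\sup_{|u|\le1}|\nabla_\Gamma^rF(z+u)|\Big\|\le e^{C_1m_t^2}.$$

*Proof.* Write $m=m_t$ and

$$G=\nabla_\Gamma^mF=\sum_jv_j|\Gamma^{1/2}w_j|^m\,g^{(m)}(w_j\cdot z)\,e_j^{\otimes m}.$$

We claim that

$$\Big\|\sup_{|u|\le1}|\nabla^{r-m}G(z+u)|\Big\|\le e^{Cm^2}\|G\|. \tag{C1}$$

Lemma 3 applies pointwise to $G$ and its derivatives. It therefore suffices to prove (C1) when $G$ consists of one cluster, and we may restrict $z$ to the span of its at most $2t$ weights.

The even and odd parts of $g$ satisfy our hypotheses and give orthogonal parts of $G$. We may thus assume that $g$ is even or odd, and not a polynomial. Symmetrizing, write

$$G(z)=\int g^{(m)}(p\cdot z)\,d\nu(p).$$

Here $\nu$ is supported on $n\le4t$ unit vectors $p_a$ and has the parity of $g^{(m)}$. Its moments of the other parity vanish. Put $B=\max_{i<n}|M_i|$. By (B1), $|M_i|\le(3i+3)^{4t}B$ for all $i$.

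Interpolate $g^{(r)}$ in Newton form at the nodes $h_a=p_a\cdot z$. This gives

$$\nabla^{r-m}G(z)=\sum_{i<n}g^{(r)}[h_1,\dots,h_{i+1}]\int\prod_{a\le i}\big((p-p_a)\cdot z\big)\,p^{\otimes(r-m)}\,d\nu .$$

The divided difference is at most $\sup_{|h|\le|z|}|g^{(r+i)}(h)|$ in magnitude. By Lemma 1(i),

$$|\nabla^{r-m}G(z)|\le e^{Cm^2+|z|^2/16}(1+|z|)^{4t}B.$$

As $z$ has dimension at most $2t$, the left side of (C1) is at most $e^{Cm^2}B$.

It remains to bound $B$. By Lemma 1(ii), choose $k$ with $m+4t<k\le e^{Cm}$ and $|g_k|\ge e^{-Cm^2}$. The Hermite component of $G$ of degree $k-m$ gives

$$\|G\|\ge\sqrt{(k)_m}\,|g_k|\,|M_{k-m}|.$$

Let $J$ be the symmetric tensor representing $|p|^{2a}$ on the span of the cluster, whose dimension is $d_0\le2t$. For a standard Gaussian $\xi$ in that span, $J=\mathbb E\xi^{\otimes2a}/(2a-1)!!$. Hence

$$|J|^2=\frac{\mathbb E|\xi|^{2a}}{(2a-1)!!}=\prod_{i=0}^{a-1}\frac{d_0+2i}{1+2i}\le(2a+1)^{2t}.$$

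Since the support of $\nu$ consists of unit vectors, contracting $M_{k-m}$ with $J$ gives $M_{k-m-2a}$. Thus $B\le k^t|M_{k-m}|\le e^{Cm^2}\|G\|$, which proves (C1).

Now apply (A1) to $F$ with $i=m$, $r=r_t$ and $D=\exp(C'm^2/r_t)$. Using (C1),

$$\|G\|\le(2D)^m+D^{m-r_t}e^{Cm^2}\|G\|.$$

For large $C'$, we have $D^2\ge r_t$, and the last coefficient is at most $1/2$. So $\|G\|\le e^{C''m^2}$. The lemma follows from (C1) and $|\nabla_\Gamma^rF|\le|\nabla^{r-m}G|$. ∎

### 2. Summing over scales

Let $T$ be the first scale with $T\ge K$. Set $\Gamma_T=I$, which is $T$-spread. Applying Lemma 2 downward gives $t$-spread matrices with

$$\Gamma_2\preceq\Gamma_4\preceq\dots\preceq\Gamma_T,\qquad \operatorname{rank}(I-\Gamma_t)\le2K/t.$$

Put $D_t=\exp(C_1m_t^2/r_t)$, enlarging $C_1$ so that $D_t^2\ge r_t$ for all $t$. Define

$$\epsilon_t=\frac1{tD_t},\qquad \Sigma=\sum_{t\le T}\epsilon_t^2\Gamma_t .$$

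Then $\sum_t\epsilon_t\le1$, so $0\prec\Sigma\preceq I$. Also $\log(1/\epsilon_t)\le Ct/\log^2t$. At most $2K/t$ eigenvalues of $\Sigma$ lie below $\epsilon_t^2$, and none lies below $\epsilon_T^2$. Since the scales are dyadic,

$$\log\det\Sigma^{-1}\le CK\Big(1+\sum_t\frac1{\log^2t}\Big)\le C'K.$$

For a multi-index with $0\le i_t<r_t$, we claim that

$$\Big\|\prod_t\nabla_{\Gamma_t}^{i_t}F\Big\|\le\prod_t(3D_t)^{i_t}. \tag{C2}$$

Apply the derivatives in increasing order of $t$, and let $H$ be the function reached just before scale $t$. The matrices are nested, so Lemma 4 gives $\|\nabla_{\Gamma_t}^{r_t}H\|\le D_t^{r_t}$. For $i_t\ge1$, (A1) then gives

$$\|\nabla_{\Gamma_t}^{i_t}H\|\le(2D_t)^{i_t}\|H\|+D_t^{i_t}.$$

This proves (C2) by induction.

Any $\Sigma^{1/2}u$ with $|u|\le\delta$ can be written as $\sum_t\delta\epsilon_t\Gamma_t^{1/2}u_t$ with $|u_t|\le1$. Taylor-expand $F$ in these displacements in increasing order of $t$, keeping degrees below $r_t$ at scale $t$ and leaving remainders unexpanded.

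By (C2), the supremum over the $u_t$ of the nonconstant Taylor terms has $L^2$ norm at most

$$\exp\Big(3\delta\sum_t\epsilon_tD_t\Big)-1\le C\delta.$$

Each remainder arising at scale $t$ contains $r_t$ derivatives at that scale and at most $R_t$ in all. It is evaluated within distance one of $z$, and the Taylor coefficients from lower scales sum to at most $e$. By nestedness and Lemma 4, these remainders contribute at most

$$e(\delta\epsilon_tD_t)^{r_t}\le e\delta/t.$$

Summing over $t$ proves Theorem 2. ∎

## Appendix D: The upper bound on the capacity

In this appendix, we prove Theorem 1(a). Let $X$ be the $P\times N$ matrix of inputs. A *frame* is a matrix with $N$ columns and orthonormal rows.

The next lemma is an anisotropic relative of the Wasserstein bound of [11]. Its proof combines chained information bounds [13] with the symmetry argument of [14].

**Lemma 5.** *Fix $K$, $\alpha$ and $L\ge K$. Let $\mathcal F$ consist of the functions $f:\mathbb R^K\times\{\pm1\}\to[0,1]$ satisfying*

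$$|f(z,y)-f(z',y)|\le|\Sigma^{-1/2}(z-z')|$$

*for some $0\prec\Sigma\preceq I$ with $\log\det\Sigma^{-1}\le L$. With probability tending to one, all $f\in\mathcal F$ and all $K\times N$ frames $U$ satisfy*

$$\mathcal E(U):=\frac1P\sum_\mu f(Ux^\mu,y^\mu)-\mathbb E_{x,y}f(Ux,y)\le C\tau,\qquad \tau=\sqrt{\frac L{\alpha K}},$$

*where $C$ is absolute.*

*Proof.* The class $\mathcal F$ is uniformly Lipschitz. Uniformly in $U$, the fraction of patterns with $|Ux^\mu|>R$ is at most $K\|X\|_{\mathrm{op}}^2/(PR^2)$. Moreover, $\|X\|_{\mathrm{op}}^2/P$ is bounded with probability tending to one.

By the Arzelà–Ascoli theorem, it therefore suffices to treat finitely many $f$, chosen independently of $N$. Fix one, with its matrix $\Sigma$. By the bounded differences inequality, it suffices to bound $\mathbb E\mathcal E(U)$ for an arbitrary measurable, data-dependent frame $U$.

For $i\ge0$, put

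$$\Theta_i=2^{-i}\Sigma^{1/2},\qquad U_i=(I-\Theta_i^2)^{1/2}U+\Theta_iG_i,$$

where the $G_i$ have independent $\mathcal N(0,1/N)$ entries. Given the data, the relative entropy of $U_i$ with respect to $G_i$ is $N\log\det\Theta_i^{-1}\le NL(i+1)$. The mutual information between the data and $(U_i,U_{i+1})$ is thus at most $NL(2i+3)$.

Let $\Lambda$ be the logarithm of the centered moment generating function, at $\beta>0$, of $f(U_{i+1}x,y)-f(U_ix,y)$ over a fresh $(x,y)$. The Donsker–Varadhan inequality gives

$$\beta\,\mathbb E[\mathcal E(U_{i+1})-\mathcal E(U_i)]\le\frac{NL(2i+3)}P+\mathbb E\Lambda .$$

Now $\Lambda$ is a bounded continuous function of the Gram matrix of the rows of $U_i$ and $U_{i+1}$. That matrix converges in probability as $N\to\infty$. Its limit has diagonal blocks $I$ and off-diagonal blocks $(I-\Theta_i^2)^{1/2}(I-\Theta_{i+1}^2)^{1/2}$.

At this limit, the two projections have the law of $\xi\pm\zeta$, where $\xi$ and $\zeta$ are independent centered Gaussians and $\operatorname{cov}\zeta\preceq\Theta_i^2/2$. The difference $f(\xi+\zeta,y)-f(\xi-\zeta,y)$ is odd in $\zeta$. Gaussian concentration, conditionally on $\xi$ and $y$, therefore gives $\Lambda\le\beta^24^{-i}$.

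With $\beta=2^i\tau$, the $i$th increment is at most $(2i+4)2^{-i}\tau+o(1)$. The same information bound and Hoeffding's lemma give $\mathbb E\mathcal E(U_0)\le\tau+o(1)$. Finally,

$$|\mathcal E(U)-\mathcal E(U_i)|\le e^{L/2}|U-U_i|\big(1+\|X\|_{\mathrm{op}}/\sqrt P\big),$$

whose mean is $O(2^{-i})$ uniformly in $N$. Sum the first $i$ increments, let $N\to\infty$, and then let $i\to\infty$. ∎

*Proof of Theorem 1(a).* For $N\ge K$, every network has the form $s(x)=F(Ux)$ for a frame $U$. Suppose $\operatorname{var}F\le1$. Take $\Sigma$ from Theorem 2, and let $\delta=c\min(\kappa,1)$ with $c$ small. By (4), the oscillation

$$\sup_{|u|\le\delta}|F(z+\Sigma^{1/2}u)-F(z)|$$

is less than $\kappa$ with probability at least $7/8$.

Measure distances in the norm $|\Sigma^{-1/2}\cdot|/\delta$, and set

$$f(z,y)=\big(1-\operatorname{dist}(z,\{yF\ge\kappa\})\big)_+ .$$

This function equals one at every stored pattern. Wherever the oscillation is below $\kappa$, $f(z,y)>0$ implies $yF(z)>0$. Thus $\mathbb Ef\le5/8$.

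Lemma 5 applies with the matrix $\delta^2\Sigma$ and $L=CK\log(2+1/\kappa)$. Simultaneously for all networks, the stored fraction is at most

$$\frac58+C\sqrt{\frac{\log(2+1/\kappa)}\alpha}.$$

This is below $3/4$ when $C_g$ is large enough. ∎

## Appendix E: Construction of solutions

In this appendix, we prove Theorem 1(b). Here constants $C$ and $C_2$ depend only on $\kappa$. Let $\Pi_D$ denote projection onto Hermite degrees at most $D$.

### 1. A block of hidden units with high degree

Fix $M\ge2$. By hypothesis, there are arbitrarily large $m$ with $\|g^{(m)}\|^2\ge e^{4Mm^2}$. Put $D=e^{Mm}$. For $z\in\mathbb R^2$, define

$$\phi_\eta(z)=\sum_{a=0}^2\sum_{l=0}^{2m-1}(-1)^lg(z_1\cos\theta_{al}+z_2\sin\theta_{al}),\qquad \theta_{al}=\frac{2\pi a}3+\eta\cos\frac{\pi l}m .$$

Let $\omega_k$ be a sum of $k$ independent uniform signs, so that $\cos^k\theta=\mathbb Ee^{i\omega_k\theta}$. The degree-$k$ component of $\phi_\eta$ has squared norm

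$$9g_k^2\,\mathbb E\bigg[\Big|\sum_l(-1)^le^{i\omega_k\eta\cos(\pi l/m)}\Big|^2\,\mathbf 1\{3\mid\omega_k\}\bigg].$$

The alternating sum over the nodes $\cos(\pi l/m)$ annihilates polynomials of degree below $m$, but not the monomial of degree $m$. For fixed $\omega_k$, the squared modulus is therefore $(c_m+o(1))(\eta\omega_k)^{2m}$ as $\eta\to0$, with $c_m>0$.

By the local central limit theorem, $\mathbb P(|\omega_k|\ge\sqrt k,\ 3\mid\omega_k)\ge c$ for large $k$, where $c>0$ is absolute. For large $m$, Fatou's lemma and the bound $|\omega_k|\le k$ give

$$\liminf_{\eta\to0}\frac{\|\phi_\eta\|^2}{9c_m\eta^{2m}}\ge c\|g^{(m)}\|^2,\qquad \lim_{\eta\to0}\frac{\|\Pi_D\phi_\eta\|^2}{9c_m\eta^{2m}}\le D^{2m}\|g\|^2 .$$

Choose $m$ large and then $\eta$ small. The function $\phi=\phi_\eta/\|\phi_\eta\|$ satisfies

$$\mathbb E\phi=0,\qquad\|\phi\|=1,\qquad\|\Pi_D\phi\|^2\le1/D .$$

It has polynomial growth and is invariant under rotation by $2\pi/3$. It uses $6m$ hidden units, with balanced readout weights of equal magnitude.

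### 2. A target distribution for the preactivations

We use $n=\lfloor K/(6m)\rfloor$ blocks, with $n$ large. Choose a compact set $\mathcal B\subset\mathbb R^2$ such that:

- $\mathcal B$ is invariant under rotation by $2\pi/3$;
- $\mathcal B$ lies in the disc of radius $3\sqrt{\log n}$;
- $\mathcal B$ has Gaussian measure at least $1-n^{-2}$;
- on $\mathcal B$, all $6m$ preactivations are continuity points of $g$.

For large $n$, we have $|\phi|/\sqrt n\le b:=n^{-2/5}$ on $\mathcal B$.

For $z=(z_1,\dots,z_n)\in(\mathbb R^2)^n$, put $S(z)=n^{-1/2}\sum_i\phi(z_i)$. Let $\kappa'=2\kappa+1$ and $0<\tau\le1$. Define a probability density with respect to Gaussian measure by

$$\rho_y(z)\propto\tau+(yS(z)-\kappa')_+^4\,\mathbf 1_{\mathcal B^n}(z).$$

By the central limit theorem, the normalizing constant is at least $1/C$ for large $n$.

Let $\rho_{y,k}$ be the marginal density of the first $k$ blocks. Regard $W_k=\rho_{y,k}/\rho_{y,k-1}$ as a function of $z_k$. It has mean one, and its rotational symmetry implies that it has no component of degree one. For fixed $n$ and $\tau$, it is bounded above and away from zero.

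We claim that for large $n$, uniformly in $k$ and $\tau$,

$$\mathbb E_{\rho_y}\|W_k-1\|^2\le\frac Cn,\qquad \mathbb E_{\rho_y}\|\Pi_D(W_k-1)\|^2\le\frac C{nD}. \tag{E1}$$

Here norms and projections refer to $z_k$.

Let $\Pi$ project onto all positive degrees, or onto positive degrees at most $D$. By Cauchy–Schwarz, $\mathbb E_{\rho_y}\|\Pi W_k\|^2$ is at most the Gaussian average of $\|\Pi\rho_y\|^2/\mathbb E_{z_k}\rho_y$ over all the other blocks. This ratio vanishes unless those blocks lie in $\mathcal B$. In that case it is at most $C\|\Pi A\|^2/\mathbb EA$, with $0/0$ read as zero, where

$$A(z_k)=\Big(a+\frac{y\phi(z_k)}{\sqrt n}\Big)_+^4\mathbf 1_{\mathcal B}(z_k),\qquad a=\frac y{\sqrt n}\sum_{i\ne k}\phi(z_i)-\kappa' .$$

If $a\le2b$, then $\|\Pi A\|^2/\mathbb EA\le\sup A\le(3b)^4=o(1/n)$.

If $a>2b$, then $\mathbb EA\ge a^4/C$. Write $A=a^4+4a^3y\phi/\sqrt n+R$. Estimating separately on and off $\mathcal B$,

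$$\frac{\|R\|^2}{a^4}\le C\Big(b^4+\frac{a^4}{n^2}+\frac{a^2}n\,\mathbb E[\phi^2\mathbf 1_{\mathcal B^c}]\Big)\le(1+a^4)\,o(1/n).$$

In both cases the ratio is at most $Ca^2\|\Pi\phi\|^2/n+(1+a^4)\,o(1/n)$. Since $\mathbb Ea^4\le C$ for large $n$, (E1) follows. From now on, $n$ is fixed.

### 3. Realizing the target distribution

We select mutually orthogonal $2\times N$ frames $U_1,\dots,U_n$ in turn. At step $k$, let $W_k^\mu$ be $W_k$ evaluated at label $y^\mu$ and earlier blocks $U_ix^\mu$, $i<k$. Put

$$Z_k=\mathbb E_U\prod_\mu W_k^\mu(Ux^\mu),$$

where $U$ is a uniform frame orthogonal to the earlier ones. Sample $U_k$ with density $Z_k^{-1}\prod_\mu W_k^\mu(Ux^\mu)$. Let $\mathbb P_k$ be the joint law of the data and the first $k$ frames.

Following the planting method [15], we compare $\mathbb P_k$ with a law $\mathbb Q_k$ defined as follows. The frames and labels are uniform. The projections of each pattern are drawn independently from $\rho_{y^\mu,k}$, and its remaining coordinates are independent standard Gaussians. Then

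$$\frac{d\mathbb P_k}{d\mathbb Q_k}=\frac1{Z_1\cdots Z_k}. \tag{E2}$$

Call a sequence of events *rare* if its probability is at most $e^{-cN}$ for some $c>0$ and all large $N$. We show that $\{Z_k\le e^{-\epsilon N}\}$ is rare under $\mathbb Q_{k-1}$ for every $\epsilon>0$.

Condition on the earlier frames, their projections and the labels. Then $\mathbb EZ_k=1$. By Hoeffding's inequality, outside a rare event, the averages over $\mu$ of the two quantities in (E1) are at most twice the bounds given there.

For independent candidate frames $U,U'$, put $Q=UU'^{\mathrm T}$ and $q=\|Q\|_{\mathrm{op}}$. Hermite components of degree $j$ in $Ux$ and $U'x$ have correlation at most $q^j$. Hence

$$\mathbb EZ_k^2\le\mathbb E\exp\Big[\frac{CP}n\Big(\frac{q^2}D+q^D\Big)\Big].$$

Considering separately $1-q^2\ge D^{-1/2}$ and $1-q^2<D^{-1/2}$ shows that

$$\frac{q^2}D+q^D\le\frac C{\log D}\log\frac1{1-q^2}.$$

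It follows that

$$\mathbb EZ_k^2\le\mathbb E\det(I-Q^{\mathrm T}Q)^{-C_2P/(n\log D)} .$$

Because $C_2$ depends only on $\kappa$, we may choose $M\ge48C_2\alpha$ at the outset. As $K\le12mn$, the exponent then has magnitude at most $N/4$.

The matrix $Q$ is a $2\times2$ corner of a uniform orthogonal matrix of size $N'=N-2k+2$. Its density is proportional to $\det(I-Q^{\mathrm T}Q)^{(N'-5)/2}$. Laplace's method therefore gives $\mathbb EZ_k^2=O(1)$.

By the Paley–Zygmund inequality, $Z_k\ge1/2$ with probability bounded away from zero. Since $\log W_k^\mu$ is bounded, $\log Z_k$ has bounded differences in the $P$ independent inputs. Concentration gives first $\mathbb E\log Z_k\ge-O(\sqrt N)$, and then the required rarity.

We can now show by induction that every event rare under $\mathbb Q_k$ is rare under $\mathbb P_k$. The laws agree for $k=0$. By the induction hypothesis, each event $\{Z_i\le e^{-\epsilon N}\}$ with $i\le k$ is rare under the sampling law. Off these events, (E2) is at most $e^{k\epsilon N}$. Taking $\epsilon$ small completes the induction.

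Let $\mathcal K_y=\{z\in\mathcal B^n:yS(z)\ge\kappa'\}$, a nonempty compact set. Under $\rho_y$, the squared distance to $\mathcal K_y$ has a finite exponential moment, and its mean tends to zero with $\tau$. Apply Cramér's bound under $\mathbb Q_n$ and transfer it to $\mathbb P_n$. For any $\epsilon'>0$ and small enough $\tau$, with probability tending to one there is thus a $2n\times N$ frame $U$ with

$$\sum_\mu\operatorname{dist}(Ux^\mu,\mathcal K_{y^\mu})^2\le\epsilon'N. \tag{E3}$$

### 4. Correcting the remaining patterns

Gordon's theorem [16] states that, for a fixed set $T$ of unit vectors in $\mathbb R^P$ and a standard Gaussian vector $\gamma$,

$$\inf_{\xi\in T}|X^{\mathrm T}\xi|\ge\sqrt{N-1}-\mathbb E\sup_{\xi\in T}\gamma\cdot\xi-r$$

with probability at least $1-e^{-r^2/2}$.

Take $T=\{\xi:|\xi|=1,\ |\xi|_1\le c\sqrt N\}$. Truncating the coordinates of $\gamma$ at level $L$ bounds the expected supremum by

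$$Lc\sqrt N+\big(P\,\mathbb E(|\gamma_1|-L)_+^2\big)^{1/2}.$$

This is at most $\sqrt N/4$ for suitable $L$ and $c\in(0,1/2)$, depending only on $\alpha K$. So, with probability tending to one,

$$|X^{\mathrm T}\xi|+|\xi|_1\ge c\sqrt N|\xi|\qquad\text{for all }\xi\in\mathbb R^P .$$

Comparing support functions, every vector of Euclidean norm at most $c\epsilon\sqrt N$ is within $\epsilon$, in every coordinate, of some $Xu$ with $|u|\le\epsilon$. This is a representation of Kashin type [17].

Take $\epsilon'=c^2\epsilon^2$ in (E3), and apply this representation to each of the $2n$ coordinates of the displacements to $\mathcal K_{y^\mu}$. After each row of $U$ is moved by at most $\epsilon$, *every* $Ux^\mu$ lies within $\epsilon$, coordinatewise, of $\mathcal K_{y^\mu}$.

Form the hidden weights of the $n$ blocks from the new rows, and normalize them. The preactivations attained on the compact sets $\mathcal K_y$ are continuity points of $g$. For small $\epsilon$, independent of $N$, every pattern therefore satisfies

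$$y^\mu s(x^\mu)\ge\kappa'-1=2\kappa.$$

The output variance was one before the correction. It is continuous in the overlaps because $\tilde q$ is continuous on $[-1,1]$, so it is now at most $4$. Halving the readout weights gives (2) for all patterns.

The unused hidden units are arranged in identical pairs with opposite readout weights. If $K$ is odd, one receives readout weight zero. This proves Theorem 1(b). ∎
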